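# Karush-Kuhn-Tucker type optimality condition for quasiconvex programming with an arbitrary compact index set

Claude

*Autonomous unpublished manuscript*

**Abstract** Suzuki characterized the solutions of upper semicontinuous, essentially quasiconvex programs under the Slater condition by a Karush-Kuhn-Tucker condition with Greenberg-Pierskalla subdifferentials. His theorem has finitely many variables and finitely many constraints.

We extend it to every real topological vector space and every compact Hausdorff index set, assuming that the constraints are upper semicontinuous in the index. No separability or metrizability is needed. The condition has one subgradient for each active constraint and involves no closure. The sum becomes a weak\* integral with respect to an extension of a Radon measure. Among Hausdorff index sets, the theorem holds for all such programs exactly when the index set is compact. The Radon measure itself always suffices exactly when the index set also has the strong lifting property. In $\mathbb R^n$, finite sums always suffice exactly when the index set is countably compact.

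**Keywords** Optimality condition · quasiconvex programming · infinite programming · Greenberg-Pierskalla subdifferential · strong lifting

## 1 Introduction

Our subject is the problem

$$(P)\begin{cases}\text{minimize } f(x),\\ \text{subject to } g_i(x)\le 0,\ \forall i\in I.\end{cases}$$

Here $f$ and the $g_i$ map a real topological vector space $X$ to $[-\infty,\infty]$. We write $A$ for the feasible set and $I(x_0)=\{i\in I:g_i(x_0)=0\}$ for the set of active indices at $x_0\in A$.

Building on his work with Kuroiwa [18], Suzuki [17, Theorem 5] proved the following. Let $X=\mathbb R^n$, let $I$ be finite, let all the functions be upper semicontinuous (usc) and essentially quasiconvex, and let the Slater condition hold. Then $x_0\in A$ solves $(P)$ if and only if

$$0\in\partial^{GP}f(x_0)+\sum_{i\in I(x_0)}\lambda_i\,\partial^{GP}g_i(x_0)\tag{1}$$

for some $\lambda_i\ge0$, where $\partial^{GP}$ is the Greenberg-Pierskalla subdifferential [6].

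Other conditions of Karush-Kuhn-Tucker (KKT) type for quasiconvex problems are due to Linh and Penot [14] and, for strongly quasiconvex constraints, to Lara and Ramos [13]. Kanzi and Soleimani-damaneh [11] treat quasiconvex semi-infinite problems under Slater type conditions. For arbitrary index sets in infinite dimensions, Caro, Correa and Hantoute [1] recently described the normal cone to $A$. Their quasiconvex formulas use closed convex hulls of approximate normals, or of Fréchet subgradients at nearby points.

For convex or Lipschitz functions indexed by a compact set, closed convex hulls can be replaced by integrals of subgradients. This goes back to Ioffe and Levin [8]. The standard form of the result [2, Section 2.8] requires $X$ to be separable or $I$ to be metrizable. Nonmetrizable index sets do occur, for instance when an infinite system is compactified as in [3].

We prove that Suzuki's theorem holds for every $X$ and every compact Hausdorff $I$, provided that $i\mapsto g_i(x)$ is usc for each $x$ and (1) is written as

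$$0\in\partial^{GP}f(x_0)+\int_{I(x_0)}\partial^{GP}g_i(x_0)\,d\lambda(i).\tag{2}$$

The multiplier $\lambda$ is a finite, countably additive extension of a Radon measure. Essential quasiconvexity is weakened to two local conditions, one for each implication.

The main difficulty is to use only one subgradient for each constraint. Separation gives a measure on pairs (index, subgradient), and the classical way to disintegrate it over the indices needs a strong lifting [9]. By Losert's theorem [15], a strong lifting may not exist. We show that this obstruction really invalidates (2) for Radon multipliers, even for convex constraints. We then remove it by enlarging the $\sigma$-algebra, using a lower bound for the number of points in compact sets of positive measure. We also determine exactly which index sets admit each form of the condition.

Section 2 collects definitions and known theorems. Section 3 contains the lemmas, and Section 4 the optimality condition and the classification of index sets. Section 5 gives a corollary for convex programming, remarks and examples.

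## 2 Preliminaries

Let $X$ be a real Hausdorff topological vector space with continuous dual $X^*$. For $h:X\to[-\infty,\infty]$, put $\operatorname{lev}(h,<,\beta)=\{x:h(x)<\beta\}$, and define $\operatorname{lev}(h,\le,\beta)$ likewise. The function $h$ is *quasiconvex* if these sets are convex. It is *essentially quasiconvex* if, in addition, all its local minimizers over $X$ are global. Its Greenberg-Pierskalla subdifferential is

$$\partial^{GP}h(x_0)=\{v\in X^*:\langle v,y-x_0\rangle<0\text{ whenever }h(y)<h(x_0)\}.$$

The index set $I$ is a nonempty topological space. We call $\{g_i\}_{i\in I}$ a *Slater system* if

- each $g_i$ is usc and quasiconvex on $X$;
- $i\mapsto g_i(x)$ is usc on $I$ for each $x\in X$;
- some $\bar x\in X$ satisfies $g_i(\bar x)<0$ for all $i\in I$.

In that case $I(x_0)$ is closed for each $x_0\in A$. Problem $(P)$ is *admissible* if $\{g_i\}$ is a Slater system, $f$ is usc, and $f$ and all $g_i$ are essentially quasiconvex. For $X=\mathbb R^n$ and finite discrete $I$, these are the hypotheses of [17, Theorem 5].

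A *Radon measure* on a Hausdorff space is a finite nonnegative Borel measure that is inner regular with respect to compact sets. A *multiplier* is a countably additive nonnegative measure that extends a Radon measure to a $\sigma$-algebra containing the Borel sets. A *Radon multiplier* is the completion of a Radon measure.

Condition (2) means the following. There are a multiplier $\lambda$ on $I(x_0)$, an element $v\in\partial^{GP}f(x_0)$, and an element $w_i\in\partial^{GP}g_i(x_0)$ for every $i\in I(x_0)$, such that for each $x\in X$ the function $i\mapsto\langle w_i,x\rangle$ is $\lambda$-integrable and

$$\langle v,x\rangle+\int_{I(x_0)}\langle w_i,x\rangle\,d\lambda(i)=0.\tag{3}$$

In (1), only finitely many $\lambda_i$ may be nonzero.

We use separation in a form that does not need local convexity.

**Theorem 1** [16, Theorem 3.4] *Let $F$ and $C$ be disjoint nonempty convex subsets of $X$, with $F$ open. There are $v\in X^*$ and $\gamma\in\mathbb R$ such that $\langle v,y\rangle<\gamma\le\langle v,x\rangle$ for all $y\in F$ and $x\in C$.*

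For a topological space $K$, let $|K|$ be its cardinality, $\operatorname{wt}(K)$ the least cardinality of a base, and $\chi(t,K)$ the least cardinality of a neighborhood base at $t$. The space is *ccc* if every disjoint family of nonempty open sets is countable. It is *countably compact* if every countable open cover has a finite subcover, or equivalently if every sequence has a cluster point. In the next theorem, (iii) is due to Čech and Pospíšil and (iv) to Šapirovskiĭ.

**Theorem 2** [4, 7] *Let $K$ be a nonempty compact Hausdorff space and $\theta$ an infinite cardinal.*

*(i) $\operatorname{wt}(K)\le|K|$.*

*(ii) If $\{t\}$ is an intersection of at most $\theta$ open subsets of $K$, then $\chi(t,K)\le\theta$.*

*(iii) If $\chi(t,K)\ge\theta$ for all $t\in K$, then $|K|\ge2^\theta$.*

*(iv) If $D$ is a regular Hausdorff ccc space with $\chi(t,D)\le\theta$ for all $t\in D$, then $\operatorname{wt}(D)\le\theta^{\aleph_0}$.*

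Let $\mu\neq0$ be a Radon measure with compact support $Z$. A *strong linear lifting* for $\mu$ is a positive linear map $\rho$ that assigns to each $a\in L^\infty(\mu)$ a bounded representative $\rho(a):Z\to\mathbb R$, measurable for the completion of $\mu$, such that $\rho(h)=h$ everywhere for all $h\in C(Z)$. We say that a compact Hausdorff space has the *strong lifting property* if each nonzero Radon measure on it has a strong linear lifting. Requiring $\rho$ to be multiplicative gives the same property [10, Chapter VIII].

**Theorem 3** [10, 15] *Every compact metrizable space has the strong lifting property. Some compact Hausdorff spaces do not have it.*

## 3 Key lemmas

In the first two lemmas, $\{g_i\}$ is a Slater system with Slater point $\bar x$, and $x_0\in A$. Put $G_i=\operatorname{lev}(g_i,<,0)$, $u=x_0-\bar x$, and

$$\Gamma=\{(i,w):i\in I(x_0),\ w\in\partial^{GP}g_i(x_0),\ \langle w,u\rangle=1\}.$$

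Let $X'$ be the space of all linear functionals on $X$, with the topology of pointwise convergence.

**Lemma 1** *Let $I$ be countably compact.*

*(i) For each $i\in I(x_0)$ there is $w$ with $(i,w)\in\Gamma$.*

*(ii) A pair $(i,w)\in I(x_0)\times X'$ belongs to $\Gamma$ if and only if $\langle w,u\rangle=1$ and $\langle w,y-x_0\rangle\le0$ for all $y\in G_i$.*

*(iii) The set $\Gamma$ is closed in $I\times X'$, and $(i,w)\mapsto\langle w,d\rangle$ is bounded on $\Gamma$ for each $d\in X$. If $I$ is compact, so is $\Gamma$.*

*Proof* (i) The set $G_i$ is open and convex, contains $\bar x$, and does not contain $x_0$. Theorem 1 gives $w\in\partial^{GP}g_i(x_0)$. Every such $w$ satisfies $\langle w,u\rangle>0$, so it can be normalized.

(ii) The conditions are clearly necessary. If they hold, $w$ is bounded above on a nonempty open set, so it is continuous. For $y\in G_i$ we have $y+\varepsilon u\in G_i$ for some $\varepsilon>0$. Hence $\langle w,y-x_0\rangle\le-\varepsilon<0$.

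(iii) By (ii), $\Gamma$ is obtained from the closed set $I(x_0)\times\{w:\langle w,u\rangle=1\}$ by removing the open sets

$$\{i:g_i(y)<0\}\times\{w:\langle w,y-x_0\rangle>0\},\qquad y\in X.$$

So $\Gamma$ is closed. Fix $d\in X$. The open sets $\{i:\bar x+d/k\in G_i\}$, $k=1,2,\dots$, increase and cover $I$, so one of them equals $I$. For this $k$, (ii) gives $\langle w,d\rangle\le k$ on $\Gamma$. The same argument applies to $-d$. Since $X'$ is closed in $\mathbb R^X$, the last assertion follows from Tychonoff's theorem. □

The following two conditions will replace essential quasiconvexity.

- **(E1)** If $x_0$ is a local minimizer of $f$ over $X$, then it is a global one.
- **(E2)** $A\subset\operatorname{cl}G_i$ for each $i\in I(x_0)$.

Both hold for admissible problems. For (E2), a point with $g_i(x)=0>g_i(\bar x)$ is not a global minimizer of $g_i$. It is therefore not a local one, and so it lies in $\operatorname{cl}G_i$.

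**Lemma 2** *Let $I$ be countably compact, let $x_0$ solve $(P)$, and assume (E1). Then there is $v\in\partial^{GP}f(x_0)$ for which no $d\in X$ satisfies*

$$\langle v,d\rangle<0\quad\text{and}\quad\langle w,d\rangle<0\ \text{ for all }(i,w)\in\Gamma.\tag{4}$$

*Proof* Let $F=\operatorname{lev}(f,<,f(x_0))$. If $F=\emptyset$, take $v=0$. Otherwise $x_0\in\operatorname{cl}F$ by (E1). Apply Theorem 1 to $F$ and $A$. Since $x_0\in A\cap\operatorname{cl}F$, we have $\gamma=\langle v,x_0\rangle$. Thus $v\in\partial^{GP}f(x_0)$ and $\langle v,x-x_0\rangle\ge0$ on $A$.

Suppose that $\langle w,d\rangle<0$ for all $(i,w)\in\Gamma$. It suffices to find $s>0$ with $x_0+sd\in A$.

We claim that each $G_i$ contains $x_0+sd$ for some $s>0$. For $i\notin I(x_0)$, this holds because $G_i$ is a neighborhood of $x_0$. If it fails for some $i\in I(x_0)$, separate $G_i$ from the ray $x_0+\mathbb R_+d$. This gives $w\in\partial^{GP}g_i(x_0)$ with $\langle w,d\rangle\ge0$, which after normalization contradicts the choice of $d$.

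Since $G_i$ is open, $s$ can be taken rational. So the open sets $\{i:x_0+sd\in G_i\}$, with $s>0$ rational, cover $I$. Finitely many values $s_1,\dots,s_m$ suffice. Let $s$ be the least of them. For each $i$, the convex set $\operatorname{lev}(g_i,\le,0)$ contains $x_0$ and some $x_0+s_jd$. Hence it contains $x_0+sd$. □

The next two lemmas are the core of the paper. Let $\mu$ be a Radon measure on a compact Hausdorff space $Z$. For compact $L\subset Z$, let $\mathfrak A(L)$ be the set of Borel subsets of $L$ of positive measure, taken modulo null sets. Call $L$ *rich* if $\mu(L)>0$ and

$$|\mathfrak A(L)|\le|L'|\quad\text{for every compact }L'\subset L\text{ with }\mu(L')>0.$$

**Lemma 3** *Every compact set of positive measure contains a rich compact set.*

*Proof* Among its compact subsets of positive measure, choose one, $K$, of least cardinality $\kappa$. Replacing $K$ by the support of $\mu|_K$, we may assume that every nonempty relatively open subset of $K$ has positive measure. Then $K$ is ccc. By the minimality of $\kappa$, it suffices to find a compact $L\subset K$ with $\mu(L)>0$ and $|\mathfrak A(L)|\le\kappa$.

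If a point of $K$ has positive measure, then $\kappa=1$ and we take $L=K$. Otherwise $K$ has no isolated point, and $\kappa\ge2^{\aleph_0}$ by Theorem 2(iii). Every compact $L\subset K$ of positive measure is then infinite and satisfies

$$|\mathfrak A(L)|\le\operatorname{wt}(L)^{\aleph_0}.\tag{5}$$

Indeed, by regularity and up to null sets, each open subset of $L$ is a countable union of basic sets, and each Borel subset is a countable intersection of open sets. If $\kappa^{\aleph_0}=\kappa$, then $L=K$ works by (5) and Theorem 2(i).

Assume now that $\kappa^{\aleph_0}>\kappa$. Let $\theta$ be the least cardinal with $\theta^{\aleph_0}>\kappa$. Then $\aleph_0<\theta\le\kappa$. If every sequence in $\theta$ were bounded in $\theta$, we would have

$$\theta^{\aleph_0}\le\sum_{\alpha<\theta}|\alpha|^{\aleph_0}\le\theta\cdot\kappa=\kappa.$$

Hence $\theta=\sup_n\theta_n$ for a sequence of infinite cardinals $\theta_n<\theta$. Put

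$$D_n=\{t\in K:\chi(t,K)\le\theta_n\}.$$

Suppose that every $D_n$ is nowhere dense in $K$. Choose nonempty relatively open sets $V_n\subset K$ with $V_n\cap D_n=\emptyset$ and $\operatorname{cl}V_{n+1}\subset V_n$. Then $H=\bigcap_nV_n$ is a nonempty compact $G_\delta$ subset of $K$. For $t\in H$, Theorem 2(ii) gives

$$\theta\le\chi(t,K)\le\max\{\chi(t,H),\aleph_0\},$$

so $\chi(t,H)\ge\theta$. By Theorem 2(iii), $\kappa\ge|H|\ge2^\theta\ge\theta^{\aleph_0}>\kappa$, which is impossible.

Thus there are $n$ and a nonempty relatively open $U\subset K$ such that $D=D_n\cap U$ is dense in $L=\operatorname{cl}U$. We have $\mu(L)>0$, and $D$ is ccc. By Theorem 2(iv), $D$ has a base $\mathcal B$ with $|\mathcal B|\le\theta_n^{\aleph_0}$.

Let $V$ be a regular open subset of $L$. Take a maximal disjoint family of nonempty members of $\mathcal B$ contained in $V$. This family is countable and its union is dense in $V$, so it determines $V$. The regular open sets form a base of $L$, whence $\operatorname{wt}(L)\le\theta_n^{\aleph_0}$. By (5) and the minimality of $\theta$, we get $|\mathfrak A(L)|\le\theta_n^{\aleph_0}\le\kappa$. □

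Strong liftings correspond to measure preserving sections of the canonical map from the Stone space of $\mu$ onto its support; see [5, §453]. We use Lemma 3 to construct instead a section with dense range. The measure is then transported along this section, in the manner of the extensions by thick graphs of Kodaira and Kakutani [12].

**Lemma 4** *Let $\mu\ne0$ be a Radon measure with full support on a compact Hausdorff space $Z$. There are a multiplier $\lambda$ extending $\mu$ and a linear map $\rho$ from $L^\infty(\mu)$ to the bounded $\lambda$-measurable functions on $Z$ such that*

- *(R1) $a\ge0$ implies $\rho(a)\ge0$ everywhere;*
- *(R2) $\rho(h)=h$ everywhere for each $h\in C(Z)$;*
- *(R3) $\int\rho(a)\,d\lambda=\int a\,d\mu$ for each $a\in L^\infty(\mu)$.*

*Proof* Let $\Omega$ be the Stone space of the measure algebra of $\mu$. It is compact Hausdorff, and there is an isomorphism $a\mapsto\hat a$ of the ordered algebra $L^\infty(\mu)$ onto $C(\Omega)$. The indicator of a Borel set $E$ corresponds to the indicator of a clopen set $\hat E$. All clopen sets arise in this way, and they form a base.

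Let $\hat\mu$ be the Radon measure on $\Omega$ with $\int\hat a\,d\hat\mu=\int a\,d\mu$. It is positive on nonempty open sets. Since $C(Z)$ embeds in $L^\infty(\mu)$ as a unital subalgebra, there is a continuous surjection $\pi:\Omega\to Z$ with $\hat h=h\circ\pi$ for $h\in C(Z)$. The image of $\hat\mu$ under $\pi$ is $\mu$. We need two facts.

(a) *If $L\subset Z$ is compact, then $\pi(\hat L)\subset L$.* If $\pi(\omega)\notin L$, choose $h\in C(Z)$ vanishing on $L$ with $h(\pi(\omega))=1$. From $h1_L=0$ we get $\omega\notin\hat L$.

(b) *Every Borel subset of $\Omega$ of positive measure has nonempty interior.* It is enough to consider a compact set $H$. By outer regularity, there are decreasing Borel sets $E_n\subset Z$ with $H\subset\hat E_n$ and $\mu(E_n)\to\hat\mu(H)$. Their intersection $E$ has positive measure, and $\hat\mu(\hat E\setminus H)\le\hat\mu(\hat E_n\setminus H)\to0$. The open null set $\hat E\setminus H$ must be empty, so $\emptyset\ne\hat E\subset H$.

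We now construct $\sigma:Z\to\Omega$ with $\pi\circ\sigma=\mathrm{id}$ and dense range. Take a maximal disjoint family $\{L_k\}$ of rich compact sets. It is countable. By Lemma 3 and inner regularity, it covers $Z$ up to a null set.

Fix $k$. For $E\in\mathfrak A(L_k)$, the compact set $\pi(\hat E)$ lies in $L_k$ by (a), and its measure is at least $\hat\mu(\hat E)>0$. Since $L_k$ is rich, $\pi(\hat E)$ has at least $|\mathfrak A(L_k)|$ points. Well-order $\mathfrak A(L_k)$ so that each element has fewer than $|\mathfrak A(L_k)|$ predecessors. By recursion we can then choose $\omega_E\in\hat E$ so that the points $\pi(\omega_E)$ are pairwise distinct. These points are also distinct for different $k$, because the $L_k$ are disjoint.

Put $\sigma(\pi(\omega_E))=\omega_E$. At every other $t\in Z$, let $\sigma(t)$ be any point of $\pi^{-1}(t)$. If $\mu(E)>0$, then $\mu(E\cap L_k)>0$ for some $k$, and $\hat E$ contains $\omega_{E\cap L_k}$. So $\sigma(Z)$ is dense.

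By (b), every Borel set disjoint from $\sigma(Z)$ is $\hat\mu$-null. Consequently

$$\lambda(\sigma^{-1}(B))=\hat\mu(B),\qquad B\subset\Omega\text{ Borel},$$

is well defined on the $\sigma$-algebra of all such preimages. It is countably additive, since Borel sets with disjoint preimages intersect in a null set. Each Borel set $E\subset Z$ equals $\sigma^{-1}(\pi^{-1}(E))$, so $\lambda(E)=\mu(E)$.

Finally, put $\rho(a)=\hat a\circ\sigma$. Property (R1) is clear, (R2) follows from $\pi\circ\sigma=\mathrm{id}$, and (R3) holds because $\sigma$ carries $\lambda$ to $\hat\mu$. □

The last lemma normalizes the multipliers of certain special problems.

**Lemma 5** *Let $x_0=0\in A$ and $f=-\ell$, where $\ell\in X^*$, and let $e\in X$ satisfy $\langle\ell,e\rangle=1$. Suppose that each $g_i$ with $i\in I(0)$ is real-valued and satisfies $g_i(x+se)=g_i(x)+s$ for all $x\in X$ and $s\in\mathbb R$. If (2) holds with a multiplier $\lambda$, then there are a multiplier $\lambda'$ with the same domain and null sets, and $w_i'\in X^*$ for $i\in I(0)$, such that*

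$$w_i'\le g_i,\qquad\langle w_i',e\rangle=1,\qquad\langle\ell,x\rangle=\int\langle w_i',x\rangle\,d\lambda'(i)\quad(x\in X).$$

*In particular, $\lambda'$ is a probability measure.*

*Proof* Take $v$ and $w_i$ as in (3). The functional $v$ is negative on $e+\ker\ell$, so $v=-c\ell$ with $c>0$. Since $g_i(-e)<0$, the number $c_i=\langle w_i,e\rangle$ is positive. If $s>g_i(x)$, then $g_i(x-se)<0$, and so $\langle w_i,x\rangle<sc_i$. Hence $w_i'=w_i/c_i\le g_i$.

Put $d\lambda'(i)=(c_i/c)\,d\lambda(i)$. This measure is finite and has the same null sets as $\lambda$, so its restriction to the Borel sets is Radon. The integral formula is now (3). □

## 4 Main results

We begin with the optimality condition.

**Theorem 4** *Let $X$ be a real Hausdorff topological vector space, $I$ a compact Hausdorff space, $\{g_i\}_{i\in I}$ a Slater system, $f$ a usc quasiconvex function, and $x_0\in A$.*

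*(i) If (E1) holds and $x_0$ solves $(P)$, then (2) holds.*

*(ii) If (E2) and (2) hold, then $x_0$ solves $(P)$.*

*In particular, if $f$ and all $g_i$ are essentially quasiconvex, then $x_0$ solves $(P)$ if and only if*

$$0\in\partial^{GP}f(x_0)+\int_{I(x_0)}\partial^{GP}g_i(x_0)\,d\lambda(i)$$

*for some multiplier $\lambda$. If $I$ has the strong lifting property, for example if it is metrizable, then the multiplier in (i) can be chosen to be a Radon multiplier.*

*Proof* (i) Take $v$ from Lemma 2. If $v=0$, use $\lambda=0$ and any $w_i$ given by Lemma 1(i). Assume $v\ne0$. Then $\Gamma\neq\emptyset$, since (4) has no solution, and $\Gamma$ is compact by Lemma 1.

For $d\in X$, define $\tilde d\in C(\Gamma)$ by $\tilde d(i,w)=\langle w,d\rangle$. By Lemma 2, the subspace $\{(\langle v,d\rangle,\tilde d):d\in X\}$ of $\mathbb R\times C(\Gamma)$ misses the open convex cone of pairs whose two components are strictly negative. Theorem 1 and the Riesz representation theorem give $\alpha\ge0$ and a Radon measure $\nu$ on $\Gamma$, not both zero, with

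$$\alpha\langle v,d\rangle+\int_\Gamma\tilde d\,d\nu=0\qquad(d\in X).\tag{6}$$

If $\alpha=0$, the choice $d=u$ gives $\nu=0$. So we may take $\alpha=1$. Then $\nu\ne0$, because $v\neq0$.

Let $\mu$ be the image of $\nu$ under the projection $p:\Gamma\to I(x_0)$, and let $Z$ be its support. The Radon-Nikodym theorem defines a linear map $R:X\to L^\infty(\mu)$ by

$$\int_ERx\,d\mu=\int_{p^{-1}(E)}\tilde x\,d\nu\qquad(E\text{ Borel}).$$

By (6) and the definition of $\Gamma$, for all $x,y\in X$,

$$Ru=1,\qquad\int Rx\,d\mu=-\langle v,x\rangle,\qquad R(y-x_0)\le0\ \text{ a.e. on }U_y,\tag{7}$$

where $U_y=\{i\in Z:g_i(y)<0\}$ is open in $Z$.

Take $\lambda$ and $\rho$ from Lemma 4. For $i\in Z$, define $w_i\in X'$ by

$$\langle w_i,x\rangle=\rho(Rx)(i).$$

We show that $(i,w_i)\in\Gamma$. By (7) and (R2), $\langle w_i,u\rangle=1$. Let $y\in G_i$, so that $i\in U_y$. Urysohn's lemma gives a nonnegative $h\in C(Z)$ with $h(i)=0$ and $h\ge\|R(y-x_0)\|_\infty$ outside $U_y$. Then $R(y-x_0)\le h$ a.e. by (7), and (R1) and (R2) give

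$$\langle w_i,y-x_0\rangle\le\rho(h)(i)=0.$$

By Lemma 1(ii), $w_i\in\partial^{GP}g_i(x_0)$. Moreover, (R3) and (7) give $\int_Z\langle w_i,x\rangle\,d\lambda=-\langle v,x\rangle$ for all $x$.

Extend $\lambda$ to $I(x_0)$ by declaring all subsets of $I(x_0)\setminus Z$ null, and choose $w_i$ at those indices by Lemma 1(i). This proves (2).

If $I$ has the strong lifting property, a strong linear lifting for $\mu$ satisfies (R1)–(R3) with $\lambda$ the completion of $\mu$. It can then be used in place of Lemma 4.

(ii) Let $x\in A$. By (E2) and the continuity of $w_i$, we have $\langle w_i,x-x_0\rangle\le0$ for every $i\in I(x_0)$. Then (3) gives $\langle v,x-x_0\rangle\ge0$, and hence $f(x)\ge f(x_0)$. □

The proof of (ii) does not use compactness. So for admissible problems, (1) and (2) are sufficient for optimality whatever the index set. We next determine the index sets for which they are necessary.

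**Theorem 5** *Fix a nonempty Hausdorff space $I$, and consider all solutions $x_0$ of all admissible problems indexed by $I$.*

*(i) Condition (2) always holds if and only if $I$ is compact.*

*(ii) Condition (2) always holds with a Radon multiplier if and only if $I$ is compact and has the strong lifting property.*

*(iii) Condition (1) always holds if and only if $I$ is finite.*

*The three statements remain true if only problems on Banach spaces are considered.*

*Proof* The "if" parts follow from Theorem 4. We prove the converses with problems on Banach spaces.

(i) If $I$ is not compact, it carries an ultrafilter $\mathcal U$ without a limit. Let $X=\ell^\infty(I)$, let $e$ be the constant function $1$, and put

$$g_i(x)=\inf_V\ \sup_{j\in V}x(j),\qquad f(x)=-\lim_{\mathcal U}x,$$

where $V$ runs over the open neighborhoods of $i$. Each $g_i$ is sublinear and Lipschitz, $i\mapsto g_i(x)$ is usc, and $g_i(x+se)=g_i(x)+s$. The problem is admissible, with $\bar x=-e$. Since $A=\{x:x\le0\}$, the point $x_0=0$ is a solution, and $I(0)=I$.

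Suppose that (2) holds, and take $\lambda'$ and $w'_i$ from Lemma 5. Choose a compact set $K$ with $\lambda'(K)>0$. Every point has an open neighborhood that is not in $\mathcal U$, and a finite union of such sets is not in $\mathcal U$. So there is an open $V\supset K$ with $V\notin\mathcal U$. For all $i$,

$$\langle w_i',1_V\rangle\ge-g_i(-1_V)=1_V(i).$$

Integrating gives $0=\lim_{\mathcal U}1_V\ge\lambda'(V)>0$, a contradiction.

(ii) By (i), $I$ is compact. The rest of the argument adapts the passage from disintegrations to liftings in [9, 10]. Let $\mu$ be a Radon probability measure on $I$ with support $Z$. Let $X=L^\infty(\mu)$, $e=1$, and

$$f(a)=-\int a\,d\mu,\qquad g_i(a)=\inf_V\ \operatorname*{ess\,sup}_{V\cap Z}a\quad(i\in Z),\qquad g_i\equiv-\infty\quad(i\notin Z).$$

For $i\in Z$, the function $g_i$ is sublinear and Lipschitz, and $g_i(a+se)=g_i(a)+s$. The map $i\mapsto g_i(a)$ is usc on the closed set $Z$, hence on $I$. So the problem is admissible.

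If $a\in A$ and $\varepsilon>0$, then $Z$ is covered by finitely many open sets on which $a\le\varepsilon$ a.e. Hence $a\le0$, and $x_0=0$ is a solution with $I(0)=Z$.

Apply Lemma 5 to a multiplier satisfying (2), and put $\rho(a)(i)=\langle w_i',a\rangle$. Since $w_i'\le g_i$, the linear map $\rho$ is positive and $|\rho(a)|\le\|a\|_\infty$. For $h\in C(Z)$ we have $g_i(\pm(h-h(i))a)=0$. Therefore

$$\rho(ha)=h\,\rho(a),\qquad\text{and in particular}\qquad\rho(h)=h.$$

It follows that $\int h\,d\lambda'=\int h\,d\mu$ for all $h\in C(Z)$, so

$$\lambda'=\mu\quad\text{on the Borel sets of }Z.\tag{8}$$

By hypothesis we may start from a Radon multiplier. Then $\lambda'$ is the completion of $\mu$, each $\rho(a)$ is measurable for it, and

$$\int h\,\rho(a)\,d\mu=\int\rho(ha)\,d\lambda'=\int ha\,d\mu\qquad(h\in C(Z)).$$

Since $C(Z)$ is dense in $L^1(\mu)$, we get $\rho(a)=a$ a.e. Thus $\rho$ is a strong linear lifting for $\mu$.

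(iii) Condition (1) is condition (2) with a finitely supported multiplier, so $I$ is compact by (i). If $I$ contains distinct points $i_1,i_2,\dots$, use the problem in (ii) with $\mu=\sum_k2^{-k}\delta_{i_k}$. By (8), none of its multipliers is finitely supported. □

When the dimension is finite, condition (1) can be kept unchanged for a larger class of index sets.

**Theorem 6** *For $n\ge1$ and a nonempty topological space $I$, the following are equivalent:*

*(i) $I$ is countably compact;*

*(ii) for every admissible problem on $\mathbb R^n$ indexed by $I$, a point $x_0\in A$ is a solution if and only if (1) holds.*

*In that case at most $n$ nonzero $\lambda_i$ are needed.*

*Proof* Assume (i). Sufficiency of (1) was noted above. Let $x_0$ be a solution, take $v$ from Lemma 2, and let $W$ be the projection of $\Gamma$ to $\mathbb R^n$.

By Lemma 1(iii), $W$ is bounded. Suppose that $(i_k,w_k)\in\Gamma$ and $w_k\to w$, and let $i$ be a cluster point of $(i_k)$. Then $(i,w)\in\operatorname{cl}\Gamma=\Gamma$. So $W$ is compact.

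Since (4) has no solution, the compact convex set $\operatorname{co}(\{v\}\cup W)$ contains $0$. On the other hand $0\notin\operatorname{co}W$, because $\langle w,u\rangle=1$ on $W$. Hence $-v$ is a nonnegative combination of elements of $W$, and by Carathéodory's theorem at most $n$ are needed. Terms with the same index can be merged, because $\partial^{GP}g_i(x_0)$ is convex. This gives (1).

Conversely, suppose that (i) fails. Take an increasing open cover $(U_k)_{k\ge1}$ of $I$ with $U_k\ne I$ for all $k$. The function $k(i)=\min\{k:i\in U_k\}$ is usc and unbounded. Put $g_i(x)=x_1-1/k(i)$ and $f(x)=-x_1$. This problem is admissible and $A=\{x:x_1\le0\}$. The point $0$ is a solution, but $I(0)=\emptyset$ and $0\notin\partial^{GP}f(0)$. So (1) fails. □

## 5 Discussion

We first draw the consequence for convex programming. It extends [17, Corollary 1], and it needs neither of the countability assumptions in [2, Section 2.8]. Here $\partial$ is the subdifferential of convex analysis, and the integral is understood as in (3).

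**Corollary 1** *Let $I$ be compact Hausdorff, let $f$ and all $g_i$ be real-valued, continuous and convex on $X$, and let $\{g_i\}$ be a Slater system. Then $x_0\in A$ solves $(P)$ if and only if, for some multiplier $\lambda$,*

$$0\in\partial f(x_0)+\int_{I(x_0)}\partial g_i(x_0)\,d\lambda(i).$$

*Proof* Sufficiency follows from the subgradient inequalities. For necessity, we may assume $x_0=0$. Add an isolated index $*$ to $I$, and put $g_*=f-f(0)$. Then $(0,0)\in X\times\mathbb R$ minimizes $r$ subject to $g_i(x)-r\le0$ for $i\in I\cup\{*\}$. This problem is admissible, with Slater point $(0,1)$.

Apply Theorem 4, and then Lemma 5 with $e=(0,-1)$. We obtain a probability multiplier $\lambda'$ on $I(0)\cup\{*\}$ and functionals $(w_i,-1)$ with $w_i\in\partial g_i(0)$, such that $\int\langle w_i,x\rangle\,d\lambda'=0$ for all $x\in X$. Since $\langle w_i,\bar x\rangle\le g_i(\bar x)<0$ for $i\in I(0)$, we must have $\lambda'(\{*\})>0$. Divide by this number and restrict the measure to $I(0)$. □

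**Remark 1** For finite $I$, condition (2) is condition (1). Thus [17, Theorem 5] is the case of Theorem 4 in which $I$ is finite, $X=\mathbb R^n$ and the functions are essentially quasiconvex. Unlike the formulas of [1], Theorem 4 uses only exact subgradients of active constraints at $x_0$, with no closure. In exchange it assumes the Slater condition, upper semicontinuity and compactness, which [1] does not.

**Remark 2** By Theorems 3 and 5, Theorem 4 becomes false if only Radon multipliers are allowed. The counterexample has a linear objective on a Banach space. Its constraints become real-valued, convex and Lipschitz when $g_i$ is replaced by $\max\{g_i,-1\}$, which changes neither $A$ nor (2). The enlargement of the $\sigma$-algebra uses the axiom of choice, but no additional set-theoretic hypothesis.

**Remark 3** The hypotheses do not force $A$ to have an interior point. Let $X$ be the space of finitely supported sequences with the supremum norm, and let $I=\mathbb N\cup\{\infty\}$ be the one-point compactification. The functions $g_k(x)=kx_k-1$ and $g_\infty\equiv-1$ form a Slater system whose feasible set has empty interior.

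We close with two examples. In the first, Theorem 4 detects a solution that (1) misses.

**Example 1** Let $X=\ell^2$, with coordinates $k=0,1,\dots$, and let $I=[0,1]$. Put

$$a_t=(2^{-k}t^k)_k,\qquad b=\Big(\frac{2^{-k}}{k+1}\Big)_k,\qquad\varphi(r)=\begin{cases}r-1,&r<0,\\ r,&r\ge0.\end{cases}$$

Define $g_t(x)=\varphi(\langle a_t,x\rangle)$ and $f(x)=-\langle b,x\rangle^3$. The constraints are discontinuous and nonconvex. Since $\varphi$ is usc and strictly increasing, the problem is admissible, with $\bar x=(-1,0,0,\dots)$.

At $x_0=0$ every constraint is active, $\partial^{GP}g_t(0)=\{ca_t:c>0\}$, and $\partial^{GP}f(0)=\{-cb:c>0\}$. As $b=\int_0^1a_t\,dt$, Theorem 4 shows that $0$ is a solution. Condition (1) would give a finitely supported measure with the same moments as Lebesgue measure on $[0,1]$. This is impossible, as one sees by integrating the square of a nonzero polynomial that vanishes on its support.

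**Example 2** Neither (E1) nor (E2) can be omitted, even for one constraint on $\mathbb R$. Let $x_0=0$.

For $f(x)=\min\{x+1,0\}$ and $g(x)=|x|-\tfrac12$, condition (E1) fails. The point $0$ is a solution, but the constraint is inactive and $0\notin\partial^{GP}f(0)=(0,\infty)$.

For $f(x)=-x$ and $g(x)=\min\{x,0\}$, condition (E2) fails. Here $0\in\partial^{GP}f(0)+\partial^{GP}g(0)$, but $A=\mathbb R$ and the problem has no solution.
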